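# The Price of Predetermined Routes in Symmetric Cache Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many cache networks fix a few candidate routes per request in advance, and adapt only the cached content and the choice among the candidates. We determine how much the best such design must lose against joint caching and routing. We consider networks with $n$ caches, equal-size items, symmetric link costs, and unlimited link capacities. Each request type receives $k$ randomized routes, which are independent of the demand and may revisit nodes, and every cache is enlarged by an integer factor $\beta$. We prove that the optimal worst-case ratio of expected cost to the joint optimum is $1+n^{1/\beta}/k$, up to polylogarithmic factors. Up to constant factors in $\beta$ and $t$, a ratio $t$ is achievable on all such networks if and only if $\min(\beta,t)\log(2k\beta t)\ge\log n$. In particular, one route suffices with $\beta,t=O(\log n/\log\log n)$. For symmetric link capacities and items that may be cut into pieces, we give demand-independent routes whose congestion is logarithmic in the number of nodes, using caches that are $O(\log n)$ times larger.**

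***Index Terms*—cache network, joint caching and routing, candidate paths, oblivious routing, resource augmentation.**

## I. Introduction

A cache network can respond to changing demand by moving content or by changing routes. Replacing a cached item is a local operation, whereas installing a route requires coordination. It is therefore attractive to install a few routes once and leave the adaptation to the caches.

Existing evidence suggests that this is costly. Ioannidis and Yeh [2] showed that routing towards the nearest server can be arbitrarily suboptimal, and optimized over a given set of candidate paths instead. Xie et al. [1] pointed out that the loss from restricting the candidates had not been analyzed. In their experiments, optimizing over all paths substantially outperformed the $k$ shortest paths to the server, even as $k$ grew.

These findings concern particular candidates, chosen according to the server's location. They do not tell us whether the loss comes from choosing the routes badly or from choosing them in advance.

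In this work, we ask: *if $k$ routes per request type are designed as well as possible without knowing the demand, how close can caching get to the joint optimum, and how much extra cache space makes up the difference?* We answer this question for symmetric networks with arbitrary topology. The two resources behave very differently. Up to polylogarithmic factors, extra routes divide the loss by $k$, while enlarging the caches $\beta$ times takes its $\beta$-th root.

### A. Related Work

**Joint caching and routing:** The guarantees in [2], [3] are relative to a given set of routing options, and the routes in [1] depend on the demand. Hash-routing [4] predetermines routes by hashing each item to a cache. Our routes are a multi-scale version of this idea. We are not aware of earlier bounds on the best possible demand-independent candidates.

**Object location:** The closest positive results concern distributed directories. Awerbuch and Peleg [5], [6] traded the number of locations read against the number written. Plaxton et al. [7] obtained constant expected stretch for a restricted class of metrics. For general networks, Rajaraman et al. [8] obtained polylogarithmic expected stretch, with memory overhead polylogarithmic times the largest number of objects at any node. These schemes follow pointers to a replica, so their routes depend on the placement. Our routes are fixed, and our overhead is relative to each node's own capacity. We reduce both factors to $O(\log n/\log\log n)$ and prove matching lower bounds for fixed routes.

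**Oblivious routing:** For given source-destination pairs, Räcke [9] achieved logarithmic congestion, and Zuzic et al. [10] showed that logarithmically many candidates give polylogarithmic congestion on $\{0,1\}$-demands. Minimizing cost is trivial in that setting, because the endpoints are known. Online data management with limited memory was studied in [11], with results for specific topologies such as meshes.

**Techniques from earlier work:** We use the random partitions of [12], [13] as analyzed by Mendel and Naor [14], the cluster growing of [5], the block and prefix decompositions familiar from range queries [15], and the duality between distance and congestion from [9]. High-girth graphs are a standard source of stretch lower bounds.

### B. Summary of Contributions

Results 1)–3) assume symmetric costs and unlimited link capacities. They allow randomized routes that revisit nodes, and they bound the expected cost for each fixed demand.

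1) We prove two lower bounds for demand-independent routes, one on trees and one on high-girth graphs.

2) We show that the optimal worst-case cost ratio is $1+n^{1/\beta}/k$ up to polylogarithmic factors, for all positive integers $k$ and $\beta$. With one route, doubling the caches reduces the ratio from about $n$ to about $\sqrt n$.

3) We characterize the achievable triples $(k,\beta,t)$ up to constant factors in $\beta$ and $t$. The upper bounds do not depend on the catalog, the cache sizes, or the range of link costs.

4) For symmetric link capacities and divisible items, we prove analogous upper and lower bounds on congestion.

**Roadmap.** Section II defines the problem, Section III gives the lower bounds, Section IV gives the constructions, and Section V concludes. *Proofs are in the Appendix.*

## II. Problem Formulation

### A. Network Model

The network is a connected undirected graph $G=(V,E)$. Link $e$ has cost $w_e>0$ in either direction, and $d$ denotes the least-cost distance. Link capacities are unlimited until Section IV-D.

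The finite catalog $C$ consists of unit-size items. Node $v$ can store an integer number $c_v\ge0$ of items, and is called a *cache* if $c_v>0$. There are at most $n$ caches, where $n\ge2$. An origin server, if present, is a cache with $c_v=|C|$. A *demand* $\boldsymbol\lambda$ specifies the rate $\lambda_{(i,s)}\ge0$ at which node $s$ requests item $i$. We write $\log$ for the base-2 logarithm.

### B. Model of Caching

For an integer $\beta\ge1$, a *$\beta$-placement* $\boldsymbol x$ stores at most $\beta c_v$ whole items at each node $v$. We write $x_{vi}=1$ if $v$ stores $i$. The benchmark is optimal integral joint caching and routing with the original caches:

$$\mathrm{OPT}(\boldsymbol\lambda):=\min_{1\text{-placements }\boldsymbol x}\ \sum_{(i,s)}\lambda_{(i,s)}\min_{v:\,x_{vi}=1}d(s,v).\tag{1}$$

We consider only demands for which this value is finite.

### C. Model of Routing

A *route* for $(i,s)$ is a walk starting at $s$. A request follows its route until it first reaches a node storing $i$, and the response retraces this prefix. The request pays the cost of the prefix, or $\infty$ if no such node is reached.

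A *$k$-plan* $P$ assigns at most $k$ routes to every pair $(i,s)$. Let $\mathrm{Cost}_\beta(P,\boldsymbol\lambda)$ be the minimum total rate-weighted cost over all $\beta$-placements, when each request uses its best route.

*Remark:* Unlike [2], we allow routes to revisit nodes, as happens when requests are tunneled through caches. Some such freedom is necessary. In a tree there is only one simple path to the origin, so a cache off this path is useless for every $k$ and $\beta$. Our lower bounds also apply to simple paths.

### D. Problem: Optimal Predetermined Routes

**Definition 1.** A random $k$-plan $P$, whose distribution depends only on the network and the catalog, is *$(k,\beta,t)$-competitive* if

$$\mathbb E\,[\mathrm{Cost}_\beta(P,\boldsymbol\lambda)]\le t\cdot\mathrm{OPT}(\boldsymbol\lambda)\qquad\text{for every fixed }\boldsymbol\lambda.\tag{2}$$

Let $t^*(n,k,\beta)$ be the infimum of the values $t\ge1$ for which every network with at most $n$ caches has such a plan, for every catalog.

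Our problem is to determine $t^*$.

## III. Lower Bound Analysis

*Requesters at different distances:* Under joint optimization, one replica serves both near and far requesters. Predetermined routes may need a separate replica for each distance scale.

**Lemma III.1.** $t^*(n,k,\beta)\ge\lfloor n^{1/\beta}\rfloor/(8k\beta^2)$.

*Requesters that fail to meet:* The neighbors of a cache can share its replica, but only if their routes meet soon enough.

**Lemma III.2.** If $\tau\ge1$ is an integer and $(2\beta+2k\tau)^{2\tau+3}\le n$, then $t^*(n,k,\beta)\ge\tau/2$.

*Summary:* The two bounds combine into one condition.

**Theorem III.3.** The value $t=t^*(n,k,\beta)$ satisfies

$$\min(\beta,t)\,\log(2k\beta t)\ge\tfrac1{27}\log n.\tag{3}$$

*Remark:* Both proofs use unit-size caches. They remain valid if an origin server is added behind a sufficiently expensive link.

## IV. Algorithm Design

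We now match these bounds. We reserve cache space for hash tables at locations known in advance, and copy the items of an optimal placement into these tables.

### A. From Directories to Routes

Regard cache $v$ as $c_v$ *slots*. A *table* $T$ consists of a set $K_T$ of *key* slots, a nonempty set $H_T$ of *host* slots, and a positive integer $b_T$ with $b_T|H_T|\ge|K_T|$. The table owns $b_T$ unit-size *cells* at each host slot. These cells will hold the items that the benchmark stores in the key slots.

A table is *roomy* if $b_T|H_T|\ge2|K_T|$. The *local table* of $v$ has $b_T=1$ and uses the slots of $v$ as both keys and hosts. The *load* of a collection of tables is the maximum, over slots $z$, of $\sum_{T:z\in H_T}b_T$.

**Definition 2.** A *directory* consists of finitely many tables, including all local tables, and $k$ ordered lists of tables for each cache $u$.

- The *radius* of an entry in a list of $u$ is the largest distance from $u$ to one of its hosts.
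- The *price* of an entry is the sum of the radii of that entry and all earlier entries in its list.
- $\pi(u,z)$ is the least price of an entry in the lists of $u$ that has slot $z$ as a key.

A possibly random directory has *stretch* $t\ge1$ if $\mathbb E\,\pi(u,z)\le t\,d(u,v)$ for all distinct caches $u,v$ and all slots $z$ of $v$.

Algorithm 1 turns a directory into a plan. It interleaves the probes of different tables using $\psi(\ell):=\ell\log^2(2\ell)$, so that a table lacking the item cannot stall the search.

**Algorithm 1:** Predetermined Routing and Adaptive Placement

*Before the demand is known:*

1. For each item $i$ and table $T$, draw an independent uniform permutation of the cells of $T$. Let $v_{i,T}(1),v_{i,T}(2),\dots$ be the distinct caches in their order of first appearance.
2. For each $(i,s)$, let $u$ be a cache nearest to $s$, and build one route from each list of $u$ as in step 3.
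3. For each entry $T$, with price $p$, give the round trip from $u$ to $v_{i,T}(\ell)$ the stamp $p\psi(\ell)$. The route goes from $s$ to $u$ and then makes these round trips in order of stamps, always along least-cost paths.

*After the demand is known, given a 1-placement $\boldsymbol x$:*

4. For each table, take the distinct items that $\boldsymbol x$ stores in its key slots, in uniformly random order. Put each item in the first free cell of its permutation.

**Lemma IV.1.** A directory with $k$ lists per cache, load always at most $\beta$, and stretch $t$ yields a $(k,\beta,O(t\log^3n))$-competitive plan. If all listed tables are roomy, the plan is $(k,\beta,O(t))$-competitive.

### B. Building Directories

*1) Caches on a Line:* Tables *cover* a set $Q$ of caches if every slot of $Q$ is a key of one of them, and all their hosts lie in $Q$.

**Lemma IV.2.** Let at most $n$ caches be linearly ordered, and let $g\ge2$ and $L\ge1$ be integers with $g^L\ge n$.

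(a) There is a collection of tables, including the local ones, of load at most $L$, such that every interval is covered by at most $2gL$ tables.

(b) There is a collection of roomy tables of load at most $16L$, such that every interval is covered by at most $g$ tables.

*2) Arbitrary Topology:* We reduce general networks to lines with the following result. Here $B(v,r)$ is the closed ball of radius $r$, and $\mathcal P(v)$ is the part of $\mathcal P$ containing $v$.

**Lemma IV.3** ([14, Lemma 3.1])**.** For every finite metric space and every $\Delta>0$, there is a random partition $\mathcal P$ into parts of diameter at most $\Delta$ such that, for every point $v$ and $0<r\le\Delta/8$,

$$\Pr[B(v,r)\subseteq\mathcal P(v)]\ge\left(\frac{|B(v,\Delta/8)|}{|B(v,\Delta)|}\right)^{16r/\Delta}.$$

**Lemma IV.4.** Let $g,L$ be as in Lemma IV.2, let $\sigma\ge8$, and let $J:=\lceil n^{16/\sigma}\ln(2n)\rceil$. Every network has directories with the following parameters.

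| | Lists per cache | Listed tables | Load at most | Stretch |
|---|---|---|---|---|
| (a) | $k$ | arbitrary | $L$ | $O(\sigma\lceil gLJ/k\rceil)$ |
| (b) | $k$ | roomy | $1+16L$ | $O(\sigma\lceil gJ/k\rceil)$ |
| (c) | $1$ | roomy | $1+16J\lceil\log n\rceil$ | $O(\sigma)$ |

*3) The Balanced Case:* These directories do not match (3) when $k$, $\beta$, and $t$ are all small. For that case, we separate the distance scales according to how fast the balls around a cache grow. Scales of fast growth are rare enough to receive their own tables. Two random hierarchies of partitions handle the other scales.

**Lemma IV.5.** For $n\ge16$, every network has a random directory with one list of roomy tables per cache, whose load and stretch are both $O(\log n/\log\log n)$.

### C. Guarantees under Unlimited Link Capacities

**Theorem IV.6.** For all integers $n\ge2$ and $k,\beta\ge1$,

$$\Omega(\log^{-2}n)\left(1+\frac{n^{1/\beta}}k\right)\le t^*(n,k,\beta)\le O(\log^6n)\left(1+\frac{n^{1/\beta}}k\right).$$

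**Theorem IV.7.** There is an absolute integer constant $A$ such that, if $t\ge1$ and $\min(\beta,t)\log(2k\beta t)\ge\log n$, then $t^*(n,k,A\beta)\le At$.

*Remark:* Theorems III.3 and IV.7 match up to constant factors in $\beta$ and $t$. They have the following worst-case consequences.

- With one route, the smallest achievable $\max(\beta,t)$ is $\Theta(\log n/\log\log n)$. Polylogarithmically many routes do not change this order.
- Constant $\beta$ and $t$ require $n^{\Omega(1)}$ routes. For fixed $\epsilon\in(0,1]$, $\lceil n^\epsilon\rceil$ routes give $\beta,t=O(1/\epsilon)$.

### D. Guarantees under Limited Link Capacities

Now let link $e$ have capacity $c_e>0$ in each direction. A demand is *admissible* if some 1-placement and some splittable routing serve it within the link capacities. This is feasibility under integral caching and fractional routing in [1].

A *striped plan* cuts every item in the same way into finitely many uncoded pieces, and fixes a 1-plan for each piece index. It has *congestion $t\ge1$ with augmentation $\beta$* if, for every admissible demand, some placement of pieces serves all requests, uses space at most $\beta c_v$ at each node, and puts traffic at most $tc_e$ on each direction of each link.

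**Theorem IV.8.**

(i) Every network has a deterministic striped plan with congestion $O(\log|V|)$ and augmentation $O(\log n)$. For every integer $\beta\ge1$, it also has one with congestion $O(\beta n^{1/\beta}\log|V|)$ and augmentation $\beta$.

(ii) Suppose that every network with at most $n$ caches and at most $2n$ nodes has a striped plan with congestion $t$ and integer augmentation $\beta$. Then $t=\Omega(n^{1/\beta}/\beta^2)$ and $\min(\beta,t)\log(2\beta t)=\Omega(\log n)$.

In particular, $\max(\beta,t)=\Omega(\log n/\log\log n)$ is necessary for congestion as well.

## V. Conclusion

We determined the worst-case price of fixing routes before the demand is known in symmetric cache networks. With unchanged caches, even the best $k$ candidates can lose a factor of order $n/k$. With caches larger by a factor $O(\log n/\log\log n)$, one route per request type loses only a factor of that same order in expectation. Our cost and congestion guarantees use different plans. Achieving both together, and treating asymmetric links, remain open.

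## APPENDIX A
## SUPPORTING PROOFS

In the first two proofs, we bound the expected cost of every fixed plan under a random demand. Averaging extends the bound to random plans.

### A. Proof of Lemma III.1

*Proof.* Let $g:=\lfloor n^{1/\beta}\rfloor$ and $M:=g/(2\beta k)$. The claim is $t^*\ge M/(4\beta)$, so we may assume $M\ge2$.

Take the complete $g$-ary tree of height $\beta$. Its $m=g^\beta$ leaves have unit caches, and no other node has a cache. A link between heights $j$ and $j-1$ costs $M^j$.

Let $\phi$ be a uniform bijection from $m$ items to the leaves, and let $a_j(i)$ be the ancestor of $\phi(i)$ at height $j$. For $j=0,\dots,\beta$, node $a_j(i)$ requests $i$ at rate $M^{-j}$. Call this request $(i,j)$. Storing each $i$ at $\phi(i)$ costs

$$m\sum_{j=1}^\beta M^{-j}\sum_{h=1}^jM^h\le2\beta m.$$

Fix a plan. For $j\ge1$, call $(i,j)$ *lucky* if one of its routes reaches $a_{j-1}(i)$ at cost less than $M^{j+1}$. A prefix of such cost visits fewer than $M$ children of $a_j(i)$. Given $a_j(i)$, the child $a_{j-1}(i)$ is uniform among $g$ children. Hence $(i,j)$ is lucky with probability at most $kM/g=1/(2\beta)$, and the number $X$ of lucky requests satisfies $\mathbb EX\le m/2$.

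Consider any placement, with $S$ stored copies in total. Call $(i,j)$ *cheap* if it is served at cost less than $M^{j+1}$. A cheap request is served within the subtree of $a_j(i)$, because a link leaving that subtree costs $M^{j+1}$. If $j\ge1$ and the request is not lucky, it is also served outside the subtree of $a_{j-1}(i)$.

For a fixed item, these $\beta+1$ regions are disjoint. Thus cheap requests that are not lucky use distinct copies, and at most $S+X$ requests are cheap. Every other request contributes at least $M$ to the total cost, so

$$\text{cost}\ge M\big((\beta+1)m-S-X\big).\tag{4}$$

As $S\le\beta m$, the expected cost is at least $Mm/2$. Dividing by $2\beta m$ proves the claim. □

### B. Proof of Lemma III.2

*Proof.* By the Erdős–Sachs bound [16], for integers $D\ge4$ and $\gamma\ge3$ there is a $D$-regular graph with girth at least $\gamma$ and at most $D^\gamma$ nodes. Take a connected component of such a graph for $D:=2\beta+2k\tau$ and $\gamma:=2\tau+3$. It has $m\le n$ nodes. Give it unit link costs and unit caches.

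Let $\phi$ be a uniform bijection from $m$ items to the nodes. Every neighbor of $\phi(i)$ requests $i$ at rate 1. Storing each $i$ at $\phi(i)$ costs $mD$.

Fix a plan. Call a request $(i,s)$ *lucky* if one of its routes visits $\phi(i)$ within $\tau$ links. For fixed $(i,s)$, these prefixes visit at most $k\tau$ nodes other than $s$. So $(i,s)$ is a lucky request with probability at most $k\tau/m$. Summing over the $m^2$ pairs, the number $X$ of lucky requests satisfies $\mathbb EX\le mk\tau$.

Call a request *cheap* if it is served at cost at most $\tau$. Two cheap requests for $i$ that are not lucky cannot be served at the same node. Otherwise, a walk of at most $2\tau$ links would join two neighbors of $\phi(i)$ while avoiding $\phi(i)$, giving a cycle of length at most $2\tau+2$. A placement with $S$ copies therefore has

$$\text{cost}\ge\tau\,(mD-S-X).\tag{5}$$

As $S\le\beta m$, the expected cost is at least $\tau mD/2$. □

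### C. Proof of Theorem III.3

*Proof.* Lemma III.1 gives $n^{1/\beta}\le16k\beta^2t\le(2k\beta t)^4$, so $\log n\le4\beta\log(2k\beta t)$.

Let $\tau:=\lfloor2t\rfloor+1$, so that $2t<\tau\le3t$. The hypothesis of Lemma III.2 must fail for this $\tau$. Hence $n<(2\beta+6kt)^{9t}\le(2k\beta t)^{27t}$. The two bounds imply (3). □

### D. Proof of Lemma IV.1

*Proof.* Consider one route and a number $y\ge0$. For each $\ell$, the entries of price at most $y/\psi(\ell)$ form a prefix of the list, and their radii sum to at most $y/\psi(\ell)$. The round trips with stamps at most $y$ therefore have total cost at most

$$2y\sum_{\ell\ge1}\frac1{\psi(\ell)}=O(y).\tag{6}$$

Fix a demand and an optimal 1-placement $\boldsymbol x$, and assign its items to slots, independently of all random choices. Step 4 always succeeds, since each table has enough cells. It produces a $\beta$-placement, and the local tables keep every item of $\boldsymbol x$ at its original cache.

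Condition on the directory. Suppose that item $i$ is inserted into table $T$ and lands at $v_{i,T}(\ell)$. The cells occupied before this insertion are independent of the permutation of $i$.

If $T$ is roomy, at most half the cells are occupied. Then $\Pr[\ell>h]\le2^{-h}$, and $\mathbb E\psi(\ell)=O(1)$.

In general, suppose that $a$ items are inserted into $N\ge a$ cells. Let $h$ be the number of items still waiting, including $i$, when $i$ is inserted. Then $h$ is uniform on $\{1,\dots,a\}$, and the fraction of free cells is $(N-a+h)/N\ge h/a$. Since also $\ell\le n$,

$$\mathbb E\ell\le\frac1a\sum_{h=1}^a\min\left(n,\frac ah\right)\le\int_0^1\min\left(n,\frac1y\right)dy=1+\ln n.$$

Thus $\mathbb E\psi(\ell)\le(1+\ln n)\log^2(2n)=O(\log^3n)$.

Now consider a request $(i,s)$. Let $v$ be its nearest replica under $\boldsymbol x$, stored in slot $z$, and let $u$ be the cache chosen in step 2. Then $d(s,u)\le d(s,v)$ and $d(u,v)\le2d(s,v)$.

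If $u=v$, the request costs at most $d(s,v)$. Otherwise, the table attaining $\pi(u,z)$ contains $i$. By (6), the corresponding route costs at most $d(s,u)+O(\pi(u,z)\psi(\ell))$. Take expectations first over the hashing and the insertion orders, and then over the directory. Summing over requests proves both claims, because the best $\beta$-placement costs no more than the one constructed. □

### E. Proof of Lemma IV.2

*Proof.* For $h=0,\dots,L$, cut the order into consecutive *level-$h$ blocks* of $g^h$ caches, the last possibly shorter. The blocks are nested, and level $L$ has one block.

(a) For each block of level less than $L$, create a table with $b_T=1$ whose keys and hosts are the slots of the block. Level 0 gives the local tables, and the load is $L$.

Cover an interval $Q$ by the level-$(L-1)$ blocks inside $Q$, together with the lower blocks inside $Q$ whose parents are not inside $Q$. Level $L-1$ has at most $g$ blocks. At each lower level, the chosen blocks belong to the at most two parents that meet $Q$ without lying inside it. So each level contributes at most $2g$ blocks.

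(b) For each block of level less than $L$, number its slots $1,\dots,N$ from left to right. For each integer $a\ge0$ with $2^a\le N$, create a table with $b_T=8$. Its hosts are the slots numbered in $(2^{a-1},2^a]$, and its keys are the slots numbered below $2^{a+1}$.

Each such table has at least $2^{a+2}$ cells and is roomy. The host sets are disjoint. A prefix of the block with $p$ slots is covered by the single table with $2^a\le p<2^{a+1}$. Repeat the construction from right to left to cover suffixes. The total load is at most $16L$.

Given an interval $Q$, take the least $h\ge0$ such that $Q$ lies in a level-$(h+1)$ block. Either $Q$ is a single level-0 block, or it meets between 2 and $g$ level-$h$ blocks, each in a prefix or a suffix. In both cases, $g$ tables suffice. □

### F. Proof of Lemma IV.4

We first set up tools that are also used in later proofs. Balls are taken within the set of caches.

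*Random hierarchies.* For $j\in\mathbb Z$, draw independent partitions $\mathcal P_j$ from Lemma IV.3 with $\Delta=8^j$. Use the one-part partition whenever $8^j$ is at least the diameter. The *level-$j$ cluster* of $v$ is $Q_j(v):=\bigcap_{h\ge j}\mathcal P_h(v)$, and it has diameter at most $8^j$. The clusters are nested, so the caches can be ordered to make every cluster an interval.

Let $j(u,v)$ be the least level at which $u\ne v$ share a cluster, and let $\gamma_j(v):=\ln\big(|B(v,8^j)|/|B(v,8^{j-1})|\big)$. Then $\sum_j\gamma_j(v)\le\ln n$, and

$$\Pr[B(v,r)\subseteq\mathcal P_j(v)]\ge\exp\big(-16r\gamma_j(v)/8^j\big)\qquad(0<r\le8^{j-1}).\tag{7}$$

*Forming lists.* We list tables only at the finitely many levels with $d_{\min}\le8^j\le64d_{\max}$, where $d_{\min}$ and $d_{\max}$ are the extreme distances between distinct caches. Suppose that at each level $j$, cache $u$ is given at most $q$ tables of radius at most $\rho8^j$. Divide each level's tables evenly among the $k$ lists, in increasing order of level. Summing a geometric series, every level-$j$ entry has

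$$\text{price}\le2\lceil q/k\rceil\rho\,8^j.\tag{8}$$

*Proof.* Following [14], call $v$ *padded* in a hierarchy if $B(v,8^j/\sigma)\subseteq Q_j(v)$ for all $j$. This holds if $B(v,8^j/\sigma)\subseteq\mathcal P_j(v)$ for all $j$, which has probability at least $n^{-16/\sigma}$ by (7).

Draw $J$ independent hierarchies. By the union bound, with probability at least $1/2$ every cache is padded in one of them. Fix such an outcome, and give each cache a *home* hierarchy in which it is padded. In the home of either $u$ or $v$,

$$8^{j(u,v)}\le8\sigma\,d(u,v).\tag{9}$$

For (a) and (b), apply the corresponding part of Lemma IV.2 in each hierarchy, using only the caches whose home it is. Each slot then takes part in only one hierarchy. At level $j$, cache $u$ lists, for every hierarchy, the tables covering those caches of $Q_j(u)$ whose home is that hierarchy. These tables have radius at most $8^j$, and number at most $2gLJ$ in (a) and $gJ$ in (b). Applying (8), and (9) in the home of $v$, gives the stretch.

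For (c), apply Lemma IV.2(b) with $g=2$ to all caches in every hierarchy. At level $j$, cache $u$ lists only the at most two tables covering $Q_j(u)$ in its own home. Applying (8), and (9) in the home of $u$, gives the stretch.

In (b) and (c), the local tables add 1 to the load. □

### G. Proof of Lemma IV.5

*Proof.* Set

$$\Lambda:=\ln n,\quad g:=\lceil\Lambda^{1/4}\rceil,\quad L:=\lceil\log_gn\rceil=\Theta(\Lambda/\log\Lambda),\quad\omega:=\lceil\log_8\Lambda^2\rceil.$$

Call level $j$ *dense for $v$* if $\sum_{h=j}^{j+\omega}\gamma_h(v)>\sqrt\Lambda$. Each $\gamma_h(v)$ appears in $\omega+1$ of these sums, so at most $(\omega+1)\sqrt\Lambda$ levels are dense for $v$.

For caches $u\ne v$, let $j$ satisfy $8^{j-2}<d(u,v)\le8^{j-1}$. We build two lists for $u$. The first reaches the slots of $v$ cheaply if $j$ is not dense for $v$, and the second does so if it is.

*First list.* Draw two independent hierarchies, and apply Lemma IV.2(b) to all caches in each. The load is at most $32L$. At each level, $u$ lists the at most $2g$ tables covering its two clusters.

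Suppose that $j$ is not dense for $v$. For $h\ge j$, write $y:=8^{h-j}$, and let $W:=8^\omega\ge\Lambda^2$. In either hierarchy, (7) with $r=8^{j-1}$ gives

$$\Pr[u\notin Q_h(v)]\le2\sum_{h'\ge h}8^{j-h'}\gamma_{h'}(v)\le\frac{2\sqrt\Lambda}y+\frac{2\Lambda}{\max(y,W)}=:p(y).$$

The two terms bound the levels $h'\le j+\omega$ and $h'>j+\omega$, respectively.

Let $h^*$ be the least level at which $u$ and $v$ share a cluster in at least one hierarchy. By independence,

$$\mathbb E\,8^{h^*}\le8^j\Big(1+8\sum_{y=1,8,64,\dots}y\min(1,p(y))^2\Big).$$

Each summand is at most $2\min(y,4\Lambda/y)+8\Lambda^2y/\max(y,W)^2$. Summing the geometric series gives $O(\sqrt\Lambda+\Lambda^2/W)=O(\sqrt\Lambda)$. By (8), each slot of $v$ has expected price $O(g\sqrt\Lambda\,8^j)=O(L)\,d(u,v)$.

*Second list.* We adapt the cluster growing of [5] to cache capacities. For a set $Y$ of caches, write $c(Y):=\sum_{v\in Y}c_v$. For each level $j$, define

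$$N(u):=\{v\in B(u,8^{j-1}):\ j\text{ is dense for }v\},$$

and declare all nonempty sets $N(u)$ *pending*. While some set is pending, do the following.

1. Choose a cache $v_0$ of largest capacity in the union of the pending sets. Let $Y$ be a pending set containing $v_0$.
2. Let $Z$ be the union of the pending sets that meet $Y$. If $c(Z)>g\,c(Y)$, replace $Y$ by $Z$ and repeat this step.
3. Create a table with $b_T=2g$, whose keys are the slots of $Z$ and whose hosts are the slots of $Y$. List it at level $j$ for every $u$ whose pending set meets $Y$. These sets cease to be pending.

The table is roomy. It contains as keys all slots of $N(u)$ for every $u$ that lists it.

Since $c(Z)\le nc_{v_0}\le g^Lc_{v_0}$, step 2 replaces $Y$ at most $L$ times. Each pending set has diameter at most $2\cdot8^{j-1}$, so $Y$ lies within distance $2(L+1)8^{j-1}$ of $v_0$. A cache listing the table is within $8^{j-1}$ of $Y$. The radius is therefore at most $(4L+5)8^{j-1}$.

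If the level $j$ of the pair $u,v$ is dense for $v$, then $v\in N(u)$. By (8), each slot of $v$ then has price $O(L8^j)=O(L)\,d(u,v)$.

The sets still pending after step 3 avoid $Y$, so the host sets at one level are disjoint. A cache hosts these tables only at its dense levels. Their load is thus at most $2g(\omega+1)\sqrt\Lambda=O(\Lambda^{3/4}\log\Lambda)=O(L)$.

Finally, add the local tables and merge the two lists in order of price. Merging at most doubles each price. □

### H. Proof of Theorem IV.6

*Proof.* If $\beta\le\log n$, the lower bound follows from Lemma III.1 and $t^*\ge1$. Otherwise $n^{1/\beta}<2$, and $t^*\ge1$ suffices.

For the upper bound, apply Lemma IV.4(a) with

$$L:=\min(\beta,\lceil\log n\rceil),\qquad g:=\lceil n^{1/L}\rceil\le2n^{1/\beta},\qquad\sigma:=16\ln(2n).$$

Then $J=O(\log n)$, the load is at most $\beta$, and the stretch is $O(\log^3n)(1+n^{1/\beta}/k)$. Lemma IV.1 completes the proof. □

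### I. Proof of Theorem IV.7

*Proof.* For $n<16$, Theorem IV.6 gives $t^*=O(1)$, so assume $n\ge16$. Let $\Lambda:=\ln n$, $\mu:=\min(\beta,t)$, and $\Gamma:=2\max(k,\beta,t)$. The hypothesis gives $\Lambda\le3\mu\ln\Gamma$. By Lemma IV.1, it suffices to find a directory with roomy listed tables, load $O(\beta)$, and stretch $O(t)$.

If $\Gamma\le\Lambda^4$, then $\mu\ge\Lambda/(12\ln\Lambda)$, and Lemma IV.5 applies.

Otherwise, let $g:=\lceil\Gamma^{1/4}\rceil>\Lambda$, $L:=\lceil\log_gn\rceil$, and $\sigma:=16L$. Then $L=O(\mu)$ and $L=O(g)$. Since $n^{16/\sigma}\le g$, we also have $J=O(g^2)$. We distinguish which of $k,\beta,t$ is largest.

- If it is $k$, then $gJ=O(g^3)=O(k)$, so Lemma IV.4(b) gives load and stretch $O(L)$.
- If it is $t$, Lemma IV.4(b) with one list gives load $O(L)$ and stretch $O(Lg^3)=O(g^4)=O(t)$.
- If it is $\beta$, Lemma IV.4(c) gives load $O(g^3)=O(\beta)$ and stretch $O(L)$. □

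### J. Proof of Theorem IV.8

*Proof.* (i) Suppose that, for every ordering of the caches, we fix tables of load at most $\beta$, including the local tables, that cover every interval with at most $q$ tables. We show that congestion $O(q\log|V|)$ is achievable with augmentation $\beta$. The first claim then follows from Lemma IV.2(b) with $g=2$, after adding the local tables. The second follows from Lemma IV.2(a) with $L=\beta$ and $g=\lceil n^{1/\beta}\rceil$.

*Designs.* A *design* $\mathcal D$ consists of:

- nested partitions of $V$, running from the singletons to $\{V\}$;
- an ordering of $V$ in which every cluster is an interval, with the tables for the induced ordering of the caches;
- an anchor node $a(Q)\in Q$ for each cluster $Q$;
- a simple path between each pair of nodes.

We identify clusters that are equal as sets, so there are finitely many designs. For $Q\ne V$, let $Q^+$ be the smallest cluster strictly containing $Q$.

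Index the positions within an item by $\theta\in[0,1)$. In table $T$, number the hosts from 0 and assign position $\theta$ to host $\lfloor\theta|H_T|\rfloor$. For position $\theta$, *step $Q$* goes from $a(Q)$ to $a(Q^+)$. It then makes a round trip to the assigned host in each of the at most $q$ tables covering the caches of $Q^+$. The route from $s$ performs the steps $\{s\},\{s\}^+,\dots$ in order.

*Traffic of one design.* Let a 1-placement $\boldsymbol x$ witness that a demand is admissible. Each table stores every item in its key slots, divided among its hosts as above. Each host receives at most $|K_T|/|H_T|\le b_T$ units, so the augmentation is at most $\beta$.

If $s\in Q$ and $\boldsymbol x$ stores $i$ in $Q$, then request $(i,s)$ is served before step $Q$ begins. Hence step $Q$ is used only by requests from $Q$ for items that $\boldsymbol x$ does not store in $Q$. By admissibility, their total rate is at most $c(\delta Q)$, the total capacity of the links entering $Q$.

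Let $n_Q(e)$ be the number of traversals of $e$ in step $Q$, averaged over $\theta$. The traffic on $e$ is then at most

$$y_{\mathcal D}(e):=\sum_{Q\ne V}c(\delta Q)\,n_Q(e),$$

which does not depend on the demand.

*Mixing designs.* We use the duality argument of [9]. Take arbitrary positive link lengths $w_e$. Build a design from least-cost paths and the random hierarchy of Appendix A-F, applied to all of $V$.

For $u\ne v$, let $j_0$ be least with $8^{j_0-1}\ge d(u,v)$. If $j(u,v)=h+1$, then $\mathcal P_h$ separates $u$ and $v$. So (7) gives the estimate of [13]:

$$\mathbb E\,8^{j(u,v)}\le8^{j_0}+\sum_{h\ge j_0}8^{h+1}\cdot\frac{16\,d(u,v)\gamma_h(v)}{8^h}=O(\log|V|)\,d(u,v).$$

Step $Q$ has length at most $(2q+1)\operatorname{diam}(Q^+)$. For a link $uv$, the clusters containing $u$ but not $v$ have parents at distinct levels, all at most $j(u,v)$. The same holds with $u$ and $v$ exchanged. Therefore

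$$\mathbb E\sum_ew_ey_{\mathcal D}(e)\le O(q)\sum_{e=uv}c_e\,\mathbb E\,8^{j(u,v)}\le\kappa\sum_ew_ec_e,\qquad\kappa=O(q\log|V|).$$

Thus, for every positive $\boldsymbol w$, some design satisfies $\sum_ew_ey_{\mathcal D}(e)\le\kappa\sum_ew_ec_e$. As there are finitely many designs, this extends to nonnegative $\boldsymbol w$ by continuity. The minimax theorem now gives weights $\alpha_{\mathcal D}\ge0$, summing to 1, with $\sum_{\mathcal D}\alpha_{\mathcal D}y_{\mathcal D}(e)\le\kappa c_e$ for every link.

Assign a fraction $\alpha_{\mathcal D}$ of every item to design $\mathcal D$. Storage and traffic both average with these weights. Each route is piecewise constant in $\theta$, so finitely many pieces suffice.

(ii) Use the networks and random demands of Lemmas III.1 and III.2 with $k=1$. Both networks have at most $2n$ nodes. In each, the reference solution that stores $i$ at $\phi(i)$ produces link traffic that does not depend on $\phi$.

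Let $c_e$ be the larger of the two directional traffic values on $e$. Then all these demands are admissible, and $\sum_ew_ec_e$ is at most the reference cost. Congestion $t$ therefore implies a total cost of at most $2t$ times the reference cost.

Let the pieces have sizes $\alpha_p$, and let $S_p$ count the stored copies of pieces with index $p$. Each index has its own 1-plan, so it obeys (4), respectively (5), with $S=S_p$. These inequalities are affine in $S$, and $\sum_p\alpha_pS_p\le\beta m$. Averaging over $p$ shows that both lemmas hold with $k=1$ and with $2t$ in place of $t^*$. Lemma III.1 then gives the first bound, and the proof of Theorem III.3 gives the second. □
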